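# A short proof of weak convergence for the inertial reflected Krasnosel'skiĭ-Mann iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu and Shehu proved that the inertial reflected Krasnosel'skiĭ-Mann iteration converges weakly for a nonexpansive mapping with a fixed point in a Hilbert space, provided the relaxation parameters are positive, nondecreasing and small enough relative to the inertial parameter. We give a short, self-contained proof. After a change of variables, a sum of two squared norms is nonincreasing along the iteration, and the theorem follows from this one estimate. The proof covers every inertial parameter $\theta\in[0,1)$ and all relaxation parameters with $0<\alpha\le\alpha_n\le(1-\theta)^2/(2+(1-\theta)^2)$. This includes the whole original range and does not require $\{\alpha_n\}$ to be monotone.

**Keywords:** Krasnosel'skiĭ-Mann iteration; inertia; reflected step; Lyapunov function; weak convergence

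**2020 MSC classifications:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is,
$$\|Tx-Ty\|\le\|x-y\|\qquad\forall\,x,y\in H.$$
We write $F(T)$ for the set of fixed points of $T$. The classical method for finding such a point is the Krasnosel'skiĭ-Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ [1,2].

Following Alvarez and Attouch [3], Maingé [4] and Boţ et al. [5] studied inertial versions, in which $x_n$ is replaced by an extrapolation of $x_{n-1}$ and $x_n$. Dong et al. [6] allowed different extrapolations inside and outside $T$. Iyiola et al. [7] evaluated $T$ at the reflected point $2x_n-x_{n-1}$. Izuchukwu and Shehu [8] combined reflection with inertia: given $x_0,x_1\in H$,
$$
\begin{cases}
z_n=2x_n-x_{n-1},\\
y_n=x_n+\theta(x_n-x_{n-1}),\\
x_{n+1}=(1-\alpha_n)y_n+\alpha_nTz_n.
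\end{cases}\tag{1}
$$
Their main result is the following.

**Theorem 1.1 ([8, Theorem 3.1]):** *Let $T$ be nonexpansive with $F(T)\ne\emptyset$. If, for some $\epsilon>2$,*

(i) $0<\alpha\le\alpha_n\le\alpha_{n+1}\le\frac1{1+\epsilon}$ *for all $n\ge1$, and*

(ii) $0\le\theta<\frac{\epsilon-\sqrt{2\epsilon}}{\epsilon}$,

*then the sequence $\{x_n\}$ in (1) converges weakly to a point of $F(T)$.*

The proof in [8] works with a quantity of the form
$$\Gamma_n=\|x_n-p\|^2-\mu_n\|x_{n-1}-p\|^2+\sigma_n\|x_n-x_{n-1}\|^2,\qquad p\in F(T),\tag{2}$$
where $\mu_n=\alpha_n+\theta(1-\alpha_n)$. It uses the monotonicity of $\{\alpha_n\}$ to show that $\Gamma_n$ is nonincreasing. Because of the negative term, further arguments are needed to bound $\{x_n\}$ and to bound $\Gamma_n$ below. A lemma on second-order difference inequalities from [3] then gives the convergence of $\|x_n-p\|$.

Maulén et al. [9] gave a compact version of this argument for a single extrapolation. Building on it, Cortild and Peypouquet [10, Theorem 2.1] treated two extrapolations and perturbations, over a parameter range containing that of Theorem 1.1. They also assume that $\{\mu_n\}$ is nondecreasing.

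*Question:* Can Theorem 1.1 be deduced from a single descent inequality, without these additional steps?

We show that it can.

- We prove Theorem 1.1 with an energy that is a sum of two squared norms. Its decrease gives boundedness, vanishing residuals and the convergence of $\|x_n-p\|$ together.
- The same proof removes the assumption $\alpha_n\le\alpha_{n+1}$ and allows equality in the upper bound of (ii).

The change of variables we use is not new. Its weights and the resulting auxiliary point appear in the work of Attouch and Cabot on inertial forward-backward methods [11]. They also use these weights for relaxed inertial proximal methods with general inertial coefficients [12]. Similar auxiliary sequences are standard for the heavy ball method [13], and Jiang et al. [14, Section 3.3] relate the iteration of [6] to an averaging scheme of this kind. Our contribution is the estimate (10) below for iteration (1), and the short proof it gives.

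Section 2 motivates the energy, Section 3 contains the proof, Section 4 treats monotone inclusions, and Section 5 concludes.

Apart from the weak sequential compactness of bounded sets in $H$, the proof needs only the following standard restatement of nonexpansiveness.

**Lemma 1.2:** *The mapping $R:=I-T$ satisfies*
$$\|Rx-Ry\|^2\le2\langle Rx-Ry,x-y\rangle\qquad\forall\,x,y\in H.\tag{3}$$

***Proof:*** Expand the left side of $\|(x-y)-(Rx-Ry)\|^2\le\|x-y\|^2$. ∎

## 2. Perspectives from dynamical systems

This section is motivation only and is not used in the proof.

In [8], iteration (1) is obtained by discretizing a second-order system. For constant coefficients $\gamma>0$ and $\alpha\in(0,1)$, that system can be written as
$$\ddot x+\gamma(1-\alpha)\dot x+\alpha R(x+\dot x)=0.$$
It describes a particle subject to friction and a force; see [15] for related systems with cocoercive forces. Put $\tau=1/(\gamma(1-\alpha))$. If the force were switched off, the particle would come to rest at $u=x+\tau\dot x$. Friction disappears from the equation for this resting point:
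$$\dot u=-\alpha\tau R(x+\dot x).$$
This suggests measuring progress by $\|u-p\|^2+\|u-x\|^2$. The first term measures how far the resting point is from a solution $p$, and the second how far the particle is from the resting point.

In (1), the previous step $x_n-x_{n-1}$ is carried over with the factor $\mu_n$. The discrete resting point is therefore
$$u_n=x_n+(\mu_n+\mu_n\mu_{n+1}+\cdots)(x_n-x_{n-1}),$$
and we use the energy $\|u_n-p\|^2+\|u_n-x_{n-1}\|^2$.

## 3. Main results

**Theorem 3.1:** *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. Let $\theta\in[0,1)$ and suppose that*
$$0<\alpha\le\alpha_n\le\frac{(1-\theta)^2}{2+(1-\theta)^2}\qquad\forall\,n\ge1.\tag{4}$$
*Then, for any $x_0,x_1\in H$, the sequence $\{x_n\}$ in (1) converges weakly to a point of $F(T)$.*

This contains Theorem 1.1. Indeed, (ii) gives $\theta\in[0,1)$ and $\epsilon>2/(1-\theta)^2$, so (i) implies (4).

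***Proof:*** *Step 1: Change of variables.* Put $s=1-\theta$, $d_n=x_n-x_{n-1}$ and $\mu_n=\alpha_n+\theta(1-\alpha_n)$. Then (1) reads
$$d_{n+1}=\mu_nd_n-\alpha_nRz_n.\tag{5}$$
Define
$$c_n=\mu_n+\mu_n\mu_{n+1}+\mu_n\mu_{n+1}\mu_{n+2}+\cdots,\qquad\lambda_n=\alpha_n(1+c_{n+1}).$$
By (4), $1-\mu_n=s(1-\alpha_n)\ge\frac{2s}{2+s^2}$, so comparison with a geometric series gives $1+c_n\le\frac{2+s^2}{2s}$. Also $c_n=\mu_n(1+c_{n+1})$ and $\mu_n\ge\alpha_n$. Using (4) again, we get
$$\alpha\le\lambda_n\le c_n,\qquad\lambda_n\le\frac s2\le\frac12,\qquad2c_n+1\le\frac2s+s-1\le\frac1{\lambda_n}.\tag{6}$$
Thus $\frac1{\lambda_n}-2\ge2c_n-1$, and also $\frac1{\lambda_n}-2=\frac{1-2\lambda_n}{\lambda_n}\ge1-2\lambda_n\ge1-2c_n$. That is,
$$\frac1{\lambda_n}-2\ge|2c_n-1|.\tag{7}$$
Let $u_n=x_n+c_nd_n$ and $e_n=\lambda_nRz_n$. Multiplying (5) by $1+c_{n+1}$, and then adding $x_n$, gives
$$(1+c_{n+1})d_{n+1}=c_nd_n-e_n,\qquad u_{n+1}=u_n-e_n.\tag{8}$$

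*Step 2: Descent.* Fix $p\in F(T)$ and set
$$E_n=\|u_n-p\|^2+(1+c_n)^2\|d_n\|^2.$$
Since $Rp=0$, inequalities (3) and (7) give
$$2\langle e_n,z_n-p\rangle-2\|e_n\|^2\ge\Big(\frac1{\lambda_n}-2\Big)\|e_n\|^2\ge|2c_n-1|\,\|e_n\|^2.\tag{9}$$
We use, in order, (8), the identity $u_n=z_n+(c_n-1)d_n$, (9), and $a^2-2ab\ge-b^2$:
$$
\begin{aligned}
E_n-E_{n+1}
&=2\langle e_n,u_n-p\rangle-\|e_n\|^2+(1+c_n)^2\|d_n\|^2-\|c_nd_n-e_n\|^2\\
&=2\langle e_n,z_n-p\rangle-2\|e_n\|^2+2(2c_n-1)\langle e_n,d_n\rangle+(2c_n+1)\|d_n\|^2\\
&\ge|2c_n-1|\big(\|e_n\|^2-2\|e_n\|\|d_n\|\big)+(2c_n+1)\|d_n\|^2\\
&\ge\big(2c_n+1-|2c_n-1|\big)\|d_n\|^2.
\end{aligned}
$$
The last coefficient equals $\min\{4c_n,2\}$, which is at least $4\alpha$ by (6). Hence
$$E_{n+1}+4\alpha\|d_n\|^2\le E_n.\tag{10}$$

*Step 3: Weak convergence.* Since $E_n\ge0$, (10) shows that $E_n$ converges and $d_n\to0$. Then $Rz_n\to0$ by (5). As $\{c_n\}$ is bounded, $u_n-x_n\to0$ and $\|x_n-p\|^2\to\lim E_n$. Thus $\{x_n\}$ is bounded, and $\|x_n-p\|$ converges for every $p\in F(T)$.

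Suppose $x_{n_k}\rightharpoonup q$. Then $z_{n_k}=x_{n_k}+d_{n_k}\rightharpoonup q$. Passing to the limit in (3) with $x=z_{n_k}$ and $y=q$ gives $\|Rq\|^2\le0$, so $q\in F(T)$.

If $q$ and $q'$ are weak cluster points of $\{x_n\}$, it follows that
$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Taking the limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. The bounded sequence $\{x_n\}$ therefore converges weakly to its only weak cluster point, which lies in $F(T)$. ∎

**Remark 3.2:** The last two paragraphs of the proof are the classical arguments of Browder [16] and Opial [17], written out to keep the proof self-contained. The simplification comes before them. Four parts of the proof in [8] are no longer needed:

(a) the comparison of consecutive parameters [8, (22)–(23)], because (8) is exact however $\alpha_n$ varies;

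(b) the recursion that bounds the iterates [8, (25)], because $E_n$ controls both $u_n$ and $d_n$;

(c) the lower bound on the energy and the subsequent summation [8, (26)–(29)], because $E_n$ is a sum of squares;

(d) the Alvarez-Attouch lemma and the verification of its hypotheses [8, Lemma 1.2 and (30)], because $E_n$ and $\|x_n-p\|^2$ have the same limit.

The shorter argument in [9, Theorem 4] still needs counterparts of (a), (c) and (d).

**Remark 3.3:** The upper bound in (4) is not claimed to be optimal. For example, when $\theta=0$ and $\alpha_n$ is constant, [10] allows $\alpha_n<1/2$, whereas (4) requires $\alpha_n\le1/3$. On the other hand, Theorem 3.1 lets $\alpha_n$ oscillate arbitrarily within (4), which the monotonicity hypotheses of [8] and [10] exclude.

Recall that $S$ is $\beta$-averaged, for $\beta\in(0,1)$, if $S=(1-\beta)I+\beta T$ with $T$ nonexpansive. We recover [8, Corollary 3.6] without its monotonicity assumption.

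**Corollary 3.4:** *Let $S:H\to H$ be $\beta$-averaged with $F(S)\ne\emptyset$. Let $\theta\in[0,1)$ and suppose that*
$$0<\alpha\le\alpha_n\le\frac{(1-\theta)^2}{\beta\,(2+(1-\theta)^2)}\qquad\forall\,n\ge1.\tag{11}$$
*With $x_0,x_1\in H$ and $y_n,z_n$ as in (1), let*
$$x_{n+1}=y_n-\alpha_n\beta(y_n-z_n)+\alpha_n(Sz_n-z_n).\tag{12}$$
*Then $\{x_n\}$ converges weakly to a point of $F(S)$.*

***Proof:*** Write $S=(1-\beta)I+\beta T$, so that $F(S)=F(T)$. Then (12) becomes $x_{n+1}=(1-\alpha_n\beta)y_n+\alpha_n\beta Tz_n$, and Theorem 3.1 applies with parameters $\alpha_n\beta$. ∎

## 4. Applications

As in [8, Section 4], the result carries over to operator splitting. Let $A,B:H\to2^H$ be maximal monotone. Let $C:H\to H$ be $\eta$-cocoercive with $\eta>0$, meaning that $\langle Cx-Cy,x-y\rangle\ge\eta\|Cx-Cy\|^2$ for all $x,y\in H$. Consider the inclusion
$$0\in Ax+Bx+Cx.\tag{13}$$
Write $J_{\gamma A}=(I+\gamma A)^{-1}$.

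**Proposition 4.1 (Davis and Yin [18, Proposition 2.1 and Lemma 2.2]):** *For $\gamma\in(0,2\eta)$, the mapping*
$$S=J_{\gamma A}\circ(2J_{\gamma B}-I-\gamma C\circ J_{\gamma B})+I-J_{\gamma B}$$
*is $\beta$-averaged with $\beta=2\eta/(4\eta-\gamma)$, and the solution set of (13) is $J_{\gamma B}(F(S))$.*

**Theorem 4.2:** *Suppose (13) has a solution, and take $\gamma$, $S$ and $\beta$ as in Proposition 4.1. If $\theta\in[0,1)$ and (11) holds, then the sequence in (12) converges weakly to a point $x^*$ such that $J_{\gamma B}x^*$ solves (13).*

***Proof:*** By Proposition 4.1, $S$ is $\beta$-averaged and $F(S)\ne\emptyset$. Corollary 3.4 gives $x_n\rightharpoonup x^*\in F(S)$, and $J_{\gamma B}x^*$ solves (13) by Proposition 4.1. ∎

The cases $B=0$ and $C=0$ give inertial reflected forward-backward and Douglas-Rachford methods, respectively.

## 5. Final remarks

Under condition (4), weak convergence of (1) follows from the single inequality (10). Measuring the distance to a fixed point from $u_n$ instead of $x_n$ removes the negative term in (2), the auxiliary estimates that this term requires, and the monotonicity assumption. We have not determined the largest interval within which $\alpha_n$ may vary arbitrarily while convergence is preserved.
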